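# The Uplink Cost of Nonconvex Federated Learning in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Subspace methods reduce the data that a device uploads per round of federated learning (FL). We ask how much total uplink time any method can save. We consider $n\ge2$ devices with $L$-smooth nonconvex losses, initial gap $\Delta$, a free downlink and unlimited local computation. For equal weights and $\varepsilon^2\le L\Delta/9$, we prove that every randomized interactive protocol needs $\Omega(nd+\sqrt n\,dL\Delta/\varepsilon^2)$ bits to reach gradient norm $\varepsilon$. This holds in every dimension $d$ above an absolute (very large) constant, so $d$ need not grow with $n$ or $1/\varepsilon$. A quantized subspace method matches the bound, apart from a logarithmic factor in the term $nd$. For weights $w_i$ and link rates $r_i$, subspace dimensions proportional to $(w_i^2r_i)^{1/3}$ are optimal among all protocols up to logarithmic factors, provided every device has a peer of comparable weight and rate.**

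***Index Terms*—Federated Learning, Subspace Methods, Communication Complexity, Lower Bounds**

## I. Introduction

In wireless FL, the uplink is often the scarce resource. Shi and Eryilmaz [1] proposed that Device $i$ send only the projection of its gradient onto a random subspace of dimension $l_i$. They bounded the total uplink time under time sharing and channel sharing. For their faster method, FL-SSVRG, they left the best choice of the $l_i$ unresolved.

Optimizing the bound of one algorithm cannot show how much time is really needed. A device knows its whole loss and may send any function of it. The question is most delicate when the model is fixed and the accuracy increases. The answer then has only about $d\log(1/\varepsilon)$ bits, while gradient methods send order $d/\varepsilon^2$. The standard hard instances do not apply, because they use a new direction for each of about $1/\varepsilon^2$ steps.

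We show that the larger cost is necessary. Our contributions are the following.

- In Section III we give a quantized subspace method, FL-SSGT, and bound the traffic of each device for arbitrary $l_i$.
- In Section IV we prove our main result, a lower bound for all protocols. It has the optimal order in $n$, $d$ and $\varepsilon$ simultaneously, and its only condition on the dimension is $d\ge d_0$ for an absolute constant $d_0$.
- In Section V we deduce the minimax uplink time in both transmission schemes of [1], up to logarithmic factors, when every device has a comparable peer.

### A. Related Works

*1) Compressed Methods:* MARINA [2] and DASHA [3] need $O(nd+\sqrt n\,dL\Delta/\varepsilon^2)$ real numbers in total. Our method is the DASHA recursion with device-specific parameters, normalized steps and $O(1)$ bits per coordinate.

*2) Lower Bounds for Restricted Algorithms:* The bounds of [4], [5] assume prescribed compressors or zero-respecting updates. The oracle bounds $\Omega(\varepsilon^{-2})$ of [6] and $\Omega(\sqrt n\,\varepsilon^{-2})$ of [7] use dimensions that grow with $1/\varepsilon$. As in [7], we spread a signal weakly over all components while preserving their sum. Hidden valleys have been used for query bounds in low dimension, with smaller powers of $1/\varepsilon$ [8], [9].

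*3) Lower Bounds for All Protocols:* For quadratic losses, [10] and [11] prove bounds that are logarithmic in $1/\varepsilon$. Two-party local search on graphs is treated in [12]. Our information argument borrows cut-and-paste from [13], the direct-sum conditioning of [14], and the idea of planting a second solution from [15].

### B. Notational Convention

We write $\|\cdot\|$ for the $l_2$-norm. Entropy $H$ and mutual information $I$ are in nats. Implied constants are absolute. The symbol $o(1)$ refers to $d\to\infty$, uniformly in all other parameters.

## II. Problem Formulation

Device $i$ holds $f_i:\mathbb R^d\to\mathbb R$. The objective is $f=\sum_{i=1}^nw_if_i$, where the weights are positive and sum to one.

**Assumption 1.** *Every $f_i$ is $L$-smooth, i.e., has an $L$-Lipschitz gradient.*

**Assumption 2.** *$f(0)-\inf f\le\Delta$, and $T:=L\Delta/\varepsilon^2\ge9$.*

In each step of a *protocol*, the server either outputs a point $\hat x$ or names a device. That device sends one bit, which may be any function of its loss, the earlier bits and the random coins. Since the downlink is free, we let everyone see the coins and the transcript $\Pi$.

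A protocol is *correct* if on every instance it halts almost surely and $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$. We write $b_i$ for the number of bits sent by Device $i$.

## III. A Matching Subspace Method: FL-SSGT

Algorithm 1 gives Subspace Gradient Tracking for FL (FL-SSGT). Fix real numbers $0<l_i\le d$ and put
$$p_i=\frac{l_i}d,\quad \beta=\max\Big\{1,\Big(\sum_i\frac{w_i^2}{p_i^2}\Big)^{1/2}\Big\},\quad \eta=\frac{\varepsilon}{40L\beta},\quad S=\lceil320\beta T\rceil .$$

**Algorithm 1** FL-SSGT

1. **Device $i$:** Round the coordinates of $w_i\nabla f_i(0)$ to multiples of $\varepsilon/(12n\sqrt d)$. Send the resulting integers modulo a public integer of order $n\sqrt{dT}$.
2. **Server:** Recover the sum $\hat g$ of the rounded vectors. Set $x_0=0$ and $h_{0,i}=0$.
3. For $t=0,\dots,S-1$:
   - **Server:** Set $g_t=\hat g+\sum_iw_ih_{t,i}$ and $x_{t+1}=x_t-\eta g_t/\|g_t\|$, with $0/0=0$. For Device $i$, select each coordinate independently with probability $p_i$.
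   - **Device $i$:** Compute $e_{t,i}=h_{t,i}-\nabla f_i(x_t)+\nabla f_i(0)$ and $v=\nabla f_i(x_{t+1})-\nabla f_i(x_t)-\frac{p_i}2e_{t,i}$. Round each selected coordinate of $v$, without bias, to an adjacent multiple of $L\eta/\sqrt d$. Send the integers in signed unary.
   - **Server:** Add $1/p_i$ times the received sparse vector to $h_{t,i}$ to obtain $h_{t+1,i}$.
4. Output one of $x_0,\dots,x_{S-1}$ uniformly at random.

The server knows $h_{t,i}$, so devices store nothing between rounds.

**Theorem 1.** *Under Assumptions 1 and 2, FL-SSGT is correct and*
$$\mathbb Eb_i\le O(d\log(ndT))+5l_iS. \tag{1}$$

*Proof.* Since $\|\nabla f(0)\|\le\sqrt{2L\Delta}$, the residues determine $\hat g$. Moreover $\|\hat g-\nabla f(0)\|\le\varepsilon/24$.

We have $e_{t+1,i}=(1-p_i/2)e_{t,i}+\xi_{t,i}$. Given the past, the $\xi_{t,i}$ are independent and centered, with second moment at most $(1/p_i-1)\|v\|^2+L^2\eta^2/(4p_i)$. Using $\|v\|^2\le2L^2\eta^2+p_i^2\|e_{t,i}\|^2/2$, we get
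$$\mathbb E\|e_{t+1,i}\|^2\le(1-p_i/2)\,\mathbb E\|e_{t,i}\|^2+9L^2\eta^2/(4p_i).$$
Hence $\mathbb E\|e_{t,i}\|^2\le4.5L^2\eta^2/p_i^2$ and $\mathbb E\|v\|^2\le4.25L^2\eta^2$. An integer $a$ costs $|a|+2$ bits, so a message has expected length at most $5l_i$.

By induction, the errors of different devices are uncorrelated. Thus $\mathbb E\|g_t-\nabla f(x_t)\|\le\varepsilon/24+2.2L\eta\beta$. Smoothness gives
$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta\|g_t-\nabla f(x_t)\|+L\eta^2/2.$$
Summing over $t$ yields $\mathbb E\|\nabla f(\hat x)\|\le\Delta/(\eta S)+\varepsilon/12+5L\eta\beta\le\varepsilon/3$. Markov's inequality finishes the proof. □

## IV. Lower Bound for All Protocols

**Theorem 2.** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ and $T\ge9$. Let $\theta$ be a probability vector on the devices with all $\theta_i\le2/3$, and put $\lambda=\min_{i:\theta_i>0}w_i/\sqrt{\theta_i}$. For every correct protocol, some instance satisfying Assumptions 1 and 2 has*
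$$\sum_i\theta_i\,\mathbb Eb_i\ge c\,d\,(1+\lambda T). \tag{2}$$
*In particular, for equal weights and $n\ge2$, some instance has $\sum_i\mathbb Eb_i\ge c\,d\,(n+\sqrt n\,T)$.*

The hard instance has $K\asymp\lambda T$ puzzles along a hidden valley, and all its approximate stationary points lie at the end of the valley. Finding the end requires $\Omega(d)$ nats of information about a typical puzzle. We distribute the data so that a bit from Device $i$ supplies only about $\theta_i$ nats.

Split the support of $\theta$ into two groups $\mathcal A$ and $\mathcal B$, each of mass at least $1/3$. The instance is described by *secrets*, each belonging to one group. An object is *public* if it does not depend on the secrets.

Fix a smooth nonincreasing function $\zeta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\zeta'|=\Omega(\min\{\zeta,1-\zeta\})$. Put $\varphi(x)=\zeta(\|x\|)$. We also use the standard fact that the unit sphere of $\mathbb R^m$ contains at least $e^{m/8}$ points at mutual distance at least $1$.

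### A. Sharing a Secret within a Group

Each secret $\xi_v$ is a unit vector from a public set of at most $e^{m_v}$ points of $\mathbb R^{m_v}$. It has a noise level $\sigma_v\ge\sigma_0$, where $\sigma_0$ is a large constant. In this subsection, $\theta$ is normalized to sum to one on the group.

**Lemma 1.** *Using independent noise, each secret can be split into shares with*
$$\|y_{v,i}\|\le\sigma_v^2\sqrt{\theta_i},\qquad \Big\|\sum_iy_{v,i}-\xi_v\Big\|\le e^{-\sigma_v}, \tag{3}$$
*so that the following holds whenever each loss is determined by the shares of its device. Let $U$ be a set of secrets of the group. Let $\mathcal Z$ determine $U$, the coins and all secrets outside $U$, with $(\mathcal Z,\xi)$ independent of the noise. Then*
$$I(\xi_U;\Pi\mid\mathcal Z)\le\sum_i\theta_i\mathbb Eb_i+\mathbb E\sum_{v\in U}m_v/\sigma_v^2. \tag{4}$$

*Proof.* A group with one device is given the secrets, and (4) is immediate. Otherwise, drop the index $v$, draw independent $G_i\sim\mathcal N(0,\mathbf I_m/m)$, and set
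$$V=\xi-\sigma\sum_k\sqrt{\theta_k}G_k,\qquad Y_i=\sigma\sqrt{\theta_i}G_i+\theta_iV .$$
Then $\sum_iY_i=\xi$. Let $y_i$ be the projection of $Y_i$ onto the ball of radius $\sigma^2\sqrt{\theta_i}$. If (3) fails, *flag* the secret and use $y_i=\theta_i\xi$ instead.

Flags are rare. Let $\psi(u)$ be $u$ minus its projection onto the ball of radius $\sigma^2$. This map is odd and $1$-Lipschitz. The projection error therefore has norm at most
$$\Big\|\sum_i\sqrt{\theta_i}\,\psi(\sigma G_i)\Big\|+\sum_i\theta_i\|V\|\,\mathbf 1\{\sigma\|G_i\|+\|V\|>\sigma^2\}.$$
The first sum has independent centered terms. By Gaussian tail bounds, the whole expression has mean $e^{-\Omega(\sigma^2)}$, so a flag has probability at most $\sigma^{-4}$. Let $\mathsf F$ list the flagged secrets in $U$ and their values. Its entropy is at most $\sum_Um_v/(2\sigma_v^2)$.

Condition on $\mathcal Z$ and on the noise outside $U$. The latter conditioning can only increase the left side of (4). Let $Y_i$ now collect all secrets in $U$, and put $\mathsf M=(\mathsf F,\Pi)$.

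Let $J_i\le\mathbb Eb_i$ be the total entropy of the bits of Device $i$, each conditioned on $\mathsf F$ and the earlier bits. These bits are determined by $Y_i$ and that past. The chain rule gives
$$H(\mathsf M)=H(\mathsf F)+\sum_iJ_i,\qquad I(Y_i;\mathsf M\mid\xi)\ge J_i-I(Y_i;\xi). \tag{5}$$

We use the Gaussian Brascamp–Lieb inequality in the form of [16, Theorem 1(i)]. If jointly Gaussian vectors $Y_i$ have covariance at most $\operatorname{diag}(\operatorname{Cov}(Y_i)/c_i)$, then $\mathbb E\prod_i g_i(Y_i)^{c_i}\le\prod_i(\mathbb Eg_i(Y_i))^{c_i}$ for all nonnegative $g_i$.

Given $\xi$, each coordinate of $(Y_i)_i$ has covariance proportional to $\operatorname{diag}(\theta)-\theta\theta^T$. So $c_i=1-\theta_i$ is admissible. Take $g_i=\Pr(\mathsf M=a\mid Y_i,\xi)/\Pr(\mathsf M=a\mid\xi)$, apply Jensen's inequality on the event $\mathsf M=a$, and average over $a$. This gives
$$\sum_i(1-\theta_i)I(Y_i;\mathsf M\mid\xi)\le H(\mathsf M\mid\xi).$$
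Together with (5), it yields
$$I(\xi;\mathsf M)\le H(\mathsf F)+\sum_i\theta_iJ_i+\sum_i(1-\theta_i)I(Y_i;\xi).$$
Comparing $Y_i$ with a centered Gaussian shows that $(1-\theta_i)I(Y_i;\xi)\le\theta_i\sum_Um_v/(2\sigma_v^2)$. This proves (4). □

### B. A Module of Puzzles

Let $M$ be a power of two with $\ln M=O(\ln d)$, fixed in the next subsection. Identify the field $\mathbb F_M$ with a $1$-separated set $\mathcal C$ of unit vectors in dimension $\lceil8\ln M\rceil$. Put $m=\lfloor d/4\rfloor$, and let $N$ be the largest power of $M$ not exceeding $e^{m/8}$. Identify an $\mathbb F_M$-vector space of size $N$ with a $1$-separated set of unit vectors in $\mathbb R^m$.

There are two kinds of secrets. In each pair below, the first belongs to $\mathcal A$ and the second to $\mathcal B$.

- A *puzzle* is a pair $(p,p')$ from this vector space. Its *answer* is the inner product $p\cdot p'\in\mathbb F_M$.
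- A *cell* $v$ carries two *symbols* $X_v,Y_v$ from the standard basis $\{e_1,e_2,e_3\}$ of $\mathbb R^3$. It is *marked* if $X_v=Y_v$.

The function $\mu(a,a')=\sum_{l=1}^3\varphi(8(a-e_l))\varphi(8(a'-e_l))$ equals the indicator of a mark within distance $1/8$ of $(X_v,Y_v)$.

A *module* has $K_0$ puzzles $(p_t,p_t')$ with answers $u_t$. Its *label* is $\sum_{t\le K_0}u_t\in\mathbb F_M$. For $K_0<t\le2K_0$, let $u_t$ be the label. Each $t\le K_0$ has a table of cells indexed by $\mathcal C$, and all $t>K_0$ use one further common table. The marks are *right* if $u_t$ is the only marked cell in the table of $t$, for every $t$.

The variable $Z$ consists of the blocks $z_t\in\mathbb R^{\lceil8\ln M\rceil}$ and $\omega_t\in\mathbb R^6$ for $1\le t\le2K_0$, and one workspace $\omega_0\in\mathbb R^{2m}$. Define
$$R_t=\mu(\omega_t)\sum_{a\in\mathcal C}\varphi(10(z_t-a)),\qquad o_t=\zeta(4R_t),\qquad g_t=\zeta\Big(8\sum_{l<t}o_l^2\Big)\zeta(3-2o_t).$$
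If the gate $g_t$ is nonzero, then $o_t>1/2$ and $o_l<1/2$ for all $l<t$. So at most one gate is nonzero. The *targets* are
$$\tau_t=\sum_{a\in\mathcal C}\varphi(4(z_t-a))(X_a,Y_a),\qquad \tau_0=\sum_{t\le K_0}g_t\,(p_t,p_t'),$$
where $\tau_t$ uses the table of $t$. The *hint* is
$$h=\sum_tg_t\sum_{a\in\mathcal C}\nu_{t,a}\,\varphi\Big(\frac{z_t-a}3\Big)\frac{\|z_t-a\|^2}2 .$$
For $t\le K_0$, $\nu_{t,a}=\sum_{p\cdot p'=a}\varphi(4(\omega_0-(p,p')))$. For $t>K_0$, $\nu_{t,a}$ indicates that the codewords nearest to $z_1,\dots,z_{K_0}$ sum to $a$. This indicator is locally constant on the support of $g_t$.

Let $B(\omega,\tau)=\|\omega\|^2-2\varphi(\omega/C_0)\langle\omega,\tau\rangle+\|\tau\|^2$. For a large constant $C_0$, the conditions $\|\tau\|\le2$ and $\|\nabla_\omega B\|\le1$ force $\|\omega\|<C_0$, where $B=\|\omega-\tau\|^2$. With a large constant $\Lambda$ and then a small constant $\kappa$, set
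$$\Psi=\sum_{t=1}^{2K_0}\big[(\|z_t\|-1)_+^2-R_t+\Lambda B(\omega_t,\tau_t)\big]+B(\omega_0,\tau_0)+\kappa h .$$

The norms of the targets are public. Hence $\Psi=\Psi_0+\Psi_1$, with $\Psi_0$ public and $\Psi_1$ linear in the secrets.

Each gate has first and second derivatives of operator norm $O(1)$, because $\sum_{l<t}o_l^2\le1/4$ on its support. These derivatives vanish where the gate does. Thus $\Psi_0$ and $\Psi_1$ are $O(1)$-smooth, $\Psi_0\ge-2K_0$ and $|\Psi_1|=O(K_0)$. Each block of $\nabla\Psi_1$ has norm $O(1)$. These bounds remain true when the secrets are replaced by arbitrary vectors of norm $O(1)$.

**Lemma 2.** *Let $\delta=\kappa^2$. If the marks are right and every block of $\nabla\Psi(Z)$ has norm at most $\delta$, then $\|z_t-u_t\|\le1/5$ for all $t$.*

*Proof.* The block $\omega_0$ gives $\|\omega_0-\tau_0\|=O(\kappa)$. So the last two terms of $\Psi$ contribute $O(\kappa)$ to every other block.

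The block $\omega_t$ gives $\|\omega_t-\tau_t\|\le1/10$, since $\Lambda$ is large. Near $Z$ we therefore have $R_t=\varphi(10(z_t-u_t))$, which does not involve $\omega_t$. This improves the bound to $\|\omega_t-\tau_t\|=O(\delta)$. The block $z_t$ then gives $\|z_t\|<2$.

Differentiate in $z_t$ along the unit direction away from $u_t$. The term $(\|z_t\|-1)_+^2$ contributes a nonnegative amount. If $R_t\in[1/4,1/2]$, then $-R_t$ contributes $\Omega(1)$ and the rest $O(\kappa)$, a contradiction. So every $o_t$ is locally constant and equals $0$ or $1$.

Suppose $t$ is the first index with $o_t=1$. Near $Z$ we have $g_t=1$ and $h=\|z_t-u_t\|^2/2$, and $\|z_t-u_t\|>1/10$. The same derivative is then at least $\kappa/10-O(\delta)>\delta$, again a contradiction. Hence all $R_t>1/2$. □

One module needs dimension larger than its number of puzzles. The next construction reuses its coordinates arbitrarily often.

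### C. A Valley of Nested Rooms

For $j\ge-3$, let $D_j=2^{\lceil1.001^j\log_2\sqrt d\rceil}$. Let $\rho_j$ and $\alpha_j$ be the powers of two nearest to $D_j^{0.9}$ and $D_j^{0.8}$. Put
$$k=2^{14},\qquad q_j=\frac{D_j}{D_{j-1}},\qquad Q_j=\frac{\rho_j}{32k\rho_{j-1}} .$$
The level-$j$ *sites* are the points of $10\rho_{j-1}\{1,\dots,Q_j\}^k\subset\mathbb R^k$. Take $M=Q_0^k$, and identify the level-$0$ sites with $\mathcal C$.

For large $d$ we have $Q_j,Q_{j-1}\ge D_j^{0.0008}$. For each fixed $a>0$, also $\sum_jD_j^{-a}=o(1)$.

A *well* is a function $-A\varphi((x-\gamma)/\rho)$ of $x\in\mathbb R^k$, with depth $A$, center $\gamma$ and radius $\rho$. We describe wells that vary with a further variable $s$, called time.

One well, the *core*, deepens at rate $4$. It moves and changes radius smoothly, with speed $O(1)$ and acceleration $O(1/\rho)$. It rests for time $10\rho$ before and after each operation.

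A *level-$j$ visit* at a center $x^\circ$ begins with the core at $x^\circ$, with radius $\rho_{j-1}$. It has three parts.

1. *Opening.* The core grows to radius $\rho_j$ and splits into two wells of the same shape. The core keeps depth $D_j^{0.95}$. The other well, the *room*, stays fixed. The core then shrinks to radius $\rho_{j-2}$.
2. *Work.* If $j\ge1$, repeat $q_j$ times: draw a level-$j$ site, walk to $x^\circ$ plus that site, and make a level-$(j-1)$ visit there. Then draw a last site, the *exit*, and walk to $x^\circ$ plus the exit. If $j=0$, the visit owns a module with $K_0=D_0$. Its exit is the label, and the core moves there in a straight line.
3. *Closing.* The core grows to radius $\rho_{j-1}$. Over time $D_{j-1}$, the depth of the room is transferred smoothly to the core.

A walk treats the coordinates in order and spends exactly $\rho_j/\rho_{j-2}$ steps on each. A step moves the coordinate by $10\rho_{j-2}$ toward its target, or stays put if the target is reached. Every level-$0$ visit also begins and ends with a pause of length $C_1D_0$, for a large constant $C_1$.

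The *root* is a level-$J$ visit at $x^\circ=0$, with $J\ge1$. We allow it any smaller positive value of $q_J$. It contains $K=q_JD_{J-1}$ puzzles. It starts at $s=0$, with a core that already has radius $\rho_J$ and depth $D_J^{0.95}$.

The durations satisfy $t_0=O(D_0)$ and $t_j\le q_jt_{j-1}+O(q_j\rho_j+D_{j-1})$. The relative overheads are summable, so $t_j=O(D_j)$ and the root lasts $O(K)$.

While the innermost current visit has level $j$, the depth $A$ of the core and the depth $W$ of that visit's room satisfy
$$A,W=O(\min\{D_{j+1},K\}),\qquad A/\rho\ge D_j^{0.04},\qquad |W'|=O(D_j^{0.003}). \tag{6}$$

Outside the root visit the core is at rest. Its rate $A'$ rises smoothly from $0$ to $4$ on $[-1,0]$, and falls back to $0$ within unit time after the visit. Let $\chi_0(s)=s$ for $s\ge0$, and $\chi_0'=A'-3$ for $s<0$. Let $\varpi$ be convex and $1$-smooth, zero below $\rho_J-1$, and of slope $1$ above $\rho_J$. Define
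$$\Phi(s,x)=\chi_0(s)+\varpi(\|x\|)+\text{(the sum of all wells)} .$$

**Lemma 3.** *If $\|\nabla_x\Phi\|\le2\delta$ and $|\partial_s\Phi|\le1/4$, then $x$ is within $2\rho_{J-1}$ of the root's exit.*

*Proof.* Any two wells are either concentric, or one lies in the flat part of the other. The term $\varpi$ varies only where every other varying term is centered at $0$. So all nonzero $x$-gradients at a point have the same direction, and each has norm at most $2\delta$.

In particular $\|x\|<\rho_J$. For $s\le0$ this gives $\partial_s\Phi=-3$, so we must have $s>0$.

Let $\varphi_c\le\varphi_r$ be the values at $(s,x)$ of the profiles of the core and of the innermost room. Motion and resizing of the core contribute to $\partial_s\Phi$ at most a constant times its $x$-gradient. During the root visit,
$$\partial_s\Phi=1-4\varphi_c+|W'|(\varphi_r-\varphi_c)+O(\delta).$$
The bound on the core's gradient and (6) give $\min\{\varphi_c,1-\varphi_c\}=O(D_j^{-0.04})$. If $\varphi_c$ is near $0$, then $\partial_s\Phi\ge1/2$. If it is near $1$, then $\partial_s\Phi\le-2$ by (6).

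Hence $s$ lies after the root visit. There $\partial_s\Phi=1-A'\varphi_c$, which forces $\varphi_c>0$. □

### D. Encoding the Valley by Secrets

We now cut $\Phi$ into public pieces that are switched on by marks. Every visit has its own cells, indexed by positions relative to its center. The cells of a level-$j$ visit have level $j$ and are of three kinds.

- For each walk step, there is a *walk cell* for each possible pair of start and end points. Its piece is the core during that step.
- For each sub-visit, there is a *room cell* for each site. Its piece is the core during the opening of that sub-visit, together with the room for its whole life.
- There is an *exit cell* for each site. Its piece is the core during the closing.

Pauses belong to the adjacent opening or closing. The root's opening and room are public. During the rests, a smooth partition of unity in $s$ hands the core from one piece to the next. The function $V_v$ of a cell is its piece, repeated around every possible center of the visit. The marks are *right* if exactly the cells used by the valley are marked, and all modules have right marks.

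The work of a level-$0$ visit is included in the piece of its room cell. There we replace the exit by the public function
$$\sum_{a\in\mathcal C}\varphi(4(\bar z-a))\,\mathrm{site}(a),\qquad \bar z=\frac1{D_0}\sum_{t>D_0}z_t . \tag{7}$$
The core then has depth $O(D_0^{0.95})$. So this piece has gradient $O(D_0^{0.95}\rho_0/(\rho_{-2}D_0))=o(1)$ in each $z_t$. Since $Z\mapsto\bar z$ has norm $D_0^{-1/2}$, its second derivatives involving $Z$ are also $o(1)$.

Choose a public smooth cutoff $\chi_v(s,x)\in[0,1]$ that equals $1$ near the support of $V_v$. In space, it equals $1$ up to three times the largest radius in the piece, and vanishes beyond four times that radius. In time, its margin is of order $\rho_{j-2}$ for walk and exit cells. For a room cell it covers the whole sub-visit, with a margin of order $\rho_{j-1}$. The following facts hold.

(a) For a level-$j$ cell, $V_v/D_{j+1}$ and $\chi_v$ have $l$-th derivatives $O(\rho_{j-3}^{-l})$ in $(s,x)$, for $l\le2$.

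(b) Since $k$ is constant, each cutoff meets $O(1)$ others of its kind and level. So $O(1)$ colors suffice to make the cutoffs of one level and color disjoint. The room cutoffs of one level are already disjoint.

(c) On the support of a level-$j$ piece, every room cutoff of higher level is locally constant and equals $0$ or $1$. On the support of a level-$j$ cutoff, this holds for all cutoffs of level at least $j+200$.

Fact (c) holds because these supports lie well inside a possible room of each ancestor. They also lie at times when that ancestor is neither walking nor closing.

Introduce 200 auxiliary vectors $\tilde\omega^0,\dots,\tilde\omega^{199}$, each with one slot $\mathbb R^6$ per color. Level $j$ uses the vector with index $j\bmod200$. Its target is $\tilde\tau_j=\alpha_j\sum_v\chi_v\,(X_v,Y_v)$, where each level-$j$ cell is placed in the slot of its color.

Let $\pi$ be smooth and $1$-periodic, with $\pi(t)=t$ for $|t|\le1/4$. Put $\pi_j=\rho_j\pi(\tilde\omega^{j\bmod200}/\rho_j)$, coordinatewise. For a level-$j$ cell, let $\mu_v$ be $\mu$ applied to its slot of $\pi_j/\alpha_j$. Let $\Gamma_j=\sum\mu_v\chi_v$, summed over the room cells of level $j$. Set
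$$P=\|\tilde\omega\|^2+\sum_j\big(\|\tilde\tau_j\|^2-2\langle\pi_j,\tilde\tau_j\rangle\big).$$

For each level-$0$ visit $\iota$, let $\phi_\iota(s)$ rise from $0$ to $1$ during its first pause and fall back during its last pause. Let $\Psi_{1,\iota}$ be the part $\Psi_1$ of its module, and let $\Phi_0$ be the public part of $\Phi$. The hard function is
$$F=\Phi_0+\sum_j\Big(\prod_{i>j}\Gamma_i\Big)\sum_{v\text{ of level }j}\mu_vV_v+P+\Psi_0(Z)+\sum_\iota\phi_\iota(s)\Psi_{1,\iota}(Z). \tag{8}$$
It uses $2m+O(\sqrt d\ln d)\le d$ variables, whatever the value of $K$.

By (b), each $\|\tilde\tau_j\|^2$ is public. Hence $F=F_0+F_1(\xi)$, with $F_0$ public and $F_1$ linear in the secrets. Give the module secrets noise level $\sigma_0$, and the other level-$j$ symbols noise level $D_j^{0.04}$.

**Lemma 4.** *(i) $F_0$ is $O(1)$-smooth, and so is $F_1(y)$ whenever all $\|y_v\|\le\sigma_v^2$.*

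*(ii) If all $\|y_v-\xi_v\|\le e^{-\sigma_v}$, then $\tilde F=F_0+F_1(y)$ satisfies $\tilde F(0)-\inf\tilde F=O(K)$.*

*(iii) If in addition the marks are right, then any point with $\|\nabla\tilde F\|\le\delta/2$ determines the root's exit.*

*Proof.* (i) By (a) and (b), level $j$ of the double sum in (8) has Hessian $O(D_{j+1}/\alpha_j^2)$, apart from the derivatives in $Z$ bounded above. Level $j$ of $P$ has Hessian $O(D_j^{0.08}\alpha_j\rho_j/\rho_{j-3}^2)=O(D_j^{-0.01})$. Both bounds are summable. The module terms are $O(1)$-smooth because $\phi_\iota$ varies on scale $D_0$.

(iii) Replacing $y$ by $\xi$ changes each block of the gradient by $O(e^{-\sigma_0})+o(1)$. So we may work with $F$ and assume that each block has norm at most $2\delta/3$.

Fix one auxiliary vector $\tilde\omega$. Consider the levels that use it and have a cutoff whose support contains $(s,x)$. Other levels contribute nothing to its gradient. For these levels we show, from the top down, that
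$$\Big\|\tilde\omega-\sum_{i\ge j}\tilde\tau_i\Big\|\le\alpha_j/10 .$$

Assume this for the levels above $j$. Their maps $\pi_i$ are then locally translations, and their readouts $\mu_v$ are locally constant wherever they matter. The gradient in $\tilde\omega$ therefore gives $\|\tilde\omega-\sum_{i>j}\tilde\tau_i\|=O(\alpha_j)$.

By (c), the coordinates of these $\tilde\tau_i$ are locally constant multiples of $\alpha_i$, and hence of $\rho_j$. Thus $\pi_j=\tilde\omega-\sum_{i>j}\tilde\tau_i$ locally. Using the gradient again bounds $\|\tilde\omega-\sum_{i\ge j}\tilde\tau_i\|$ by $O(D_{j+1}/\alpha_j+\alpha_j^{0.9})\le\alpha_j/10$. This completes the induction.

Consequently, every relevant $\mu_v$ equals its mark locally. Also $P$ is locally the squared distance from the auxiliary vectors to their summed targets. This distance is $O(\delta)$, and the targets have derivative $o(1)$. So $P$ contributes $o(1)$ to the gradient in $(s,x)$.

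If (7) is in use at time $s$, then $\phi_\iota=1$. Lemma 2 then shows that (7) is locally the true exit. Hence the first two terms of (8) coincide locally with $\Phi$. The last term contributes at most $1/8$ to $\partial_sF$ when $C_1$ is large. Lemma 3 applies, and distinct root sites are at least $10\rho_{J-1}$ apart.

(ii) Apply the same induction to $P$ alone, at a minimizer in $\tilde\omega$. It shows that $P\ge0$. The remaining terms are at least $-O(K)$ by (6), and $F(0)=O(K)$. Replacing $\xi$ by $y$ changes values by $O(D_0)$. □

### E. Information Needed to Find the Exit

Let $\mathbf P$ be the following distribution. All drawn sites and all puzzle answers are independent and uniform. Each puzzle is uniform given its answer. Cells that should be marked receive uniform equal symbols, and the others receive uniform unequal symbols, all independently.

The secrets are shared as in Lemma 1. Let $\mathcal S$ consist of the sites, the answers and the coins.

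**Lemma 5.** *A protocol that finds the root's exit with probability $2/3$ under $\mathbf P$ has $b:=\sum_i\theta_i\mathbb Eb_i=\Omega(Kd)$.*

*Proof.* Suppose $b\le c_1Kd$ for a small constant $c_1$. For either group, the first term of (4) is at most $3b$. We regard each group as one party, which generates its shares privately. We will mark a second continuation of the valley and show that the protocol cannot tell which one is real.

*Step 1: a decoy.* Choose a puzzle uniformly, and replace its answer $u$ by an independent uniform $u'$. In each visit containing this puzzle, also redraw all sites that are drawn after it.

Let $U_j$ be the cells of the level-$j$ visit that the new values would mark from that point on. We count module cells as level $0$. Thus $U_0$ consists of the cell $u'$, the new label cell and the new exit cell. Cells inside later sub-visits need no change, because they are indexed relative to their centers. Hence $|U_j|\le D_j^{0.004}$.

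Given $\mathcal S$, the new exit at each level is uniform. So at each step of a new walk, the $k-1$ resting coordinates are independent, and each is uniform on at least $Q_{j-1}$ values. It follows that each cell of $U_j$ takes any given value with probability at most $D_j^{-13}$. At level $0$ the same bound follows from $M=Q_0^k$.

The law of $U_j$ depends only on $\mathcal S$, the visit, and the index $t_j$ of the chosen sub-visit or puzzle within it.

*Step 2: little is learned about the decoy.* In every level-$j$ visit, draw $D_j^4$ independent *blocks* of cells from the corresponding law, with the same $t_j$. We place $U_j$ at a uniform position among the blocks of its visit.

Discard a visit's blocks if they meet each other or a marked cell. This has probability at most $1/D_j$. So with probability $1-o(1)$ no $U_j$ is discarded, and we absorb the other case into the error terms.

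Order the blocks of each level. Let $\mathcal E$ contain $\mathcal S$, all these choices, all puzzles, and the following symbols:

- both symbols of every cell outside the blocks;
- $X$ on the blocks before $U_j$, at each level $j$;
- $Y$ on the blocks after $U_j$, at each level $j$.

Put $U=\bigcup_jU_j$. We claim that
$$I(X_U;\Pi\mid Y_U,\mathcal E)+I(Y_U;\Pi\mid X_U,\mathcal E)=O(\sigma_0^{-2})+o(1). \tag{9}$$

Expand the first term over the levels by the chain rule. Distinct cells are independent given $\mathcal S$. So the level-$j$ term only increases if we also condition on all of $Y$ and on all symbols of the other levels.

After this conditioning, the level-$j$ term is the average of the chain-rule terms for $X$ on all level-$j$ blocks. Lemma 1 bounds the sum of those terms. There are at least $K/D_j$ visits, and $d\le D_0^2$. The average is therefore at most
$$\frac{3b}{KD_j^3}+\mathbb E\sum_{v\in U_j}\frac3{\sigma_v^2}.$$
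This is $9\sigma_0^{-2}+o(1)$ at most for $j=0$, and $O(D_j^{-0.07})$ for $j\ge1$. The second term of (9) is bounded in the same way, with the order reversed.

*Step 3: marking the decoy goes unnoticed.* Given $\mathcal E$, fix $(X_U,Y_U)=(x,y)$. The remaining inputs of the two groups are independent. So the law $\Pi_{x,y}$ assigns to each transcript a function of $x$ times a function of $y$.

For each cell of $U$, order the three symbols uniformly at random. This gives three strings $x,x',y'$ that differ in every cell. Each of $(x',x)$, $(x',y')$ and $(x,y')$ has the law of $(X_U,Y_U)$ under $\mathbf P$.

By (9), both $\Pi_{x',x}$ and $\Pi_{x,y'}$ are within expected Hellinger distance $O(1/\sigma_0)+o(1)$ of $\Pi_{x',y'}$. The product form implies that the Hellinger distance between $\Pi_{x,x}$ and $\Pi_{x',y'}$ equals that between $\Pi_{x,y'}$ and $\Pi_{x',x}$.

Let $\mathbf Q$ be the experiment in which $U$ carries $(x,x)$, so that the decoy is marked too. The laws of $(\mathcal E,x,\Pi)$ under $\mathbf P$ and $\mathbf Q$ then differ by $O(1/\sigma_0)+o(1)$ in total variation.

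*Step 4: changing the answer goes unnoticed.* Let $(p,p')$ be the chosen puzzle. Obtain $\mathcal E'$ from $\mathcal E$ by deleting $(p,p')$, the second vectors of earlier puzzles, and the first vectors of later puzzles.

Under $\mathbf Q$, given $(\mathcal E',x)$, a transcript has probability $g(p)g'(p')$ for some nonnegative functions $g,g'$. Call a vector *heavy* for $g$ if it gives one of the $\lceil N^{3/4}\rceil$ largest values of $g$, with ties broken in a fixed order. Define heavy vectors for $g'$ likewise. These two lists are determined by $(\mathcal E',x,\Pi)$.

Under $\mathbf P$, condition on $\mathcal S$, all symbols and all second vectors. The first vectors are then independent, each with entropy at least $\ln(N/(2M))$. By Lemma 1, $\Pi$ reveals at most $3b+Km/\sigma_0^2$ nats about them. The chain rule and Fano's inequality give
$$\Pr(p\text{ is heavy})\le\frac{O(\ln M+b/K+m/\sigma_0^2)}{\ln N}=O(c_1+\sigma_0^{-2})+o(1).$$
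The same holds for $p'$. By Step 3, both bounds carry over to $\mathbf Q$, with an additional error $O(1/\sigma_0)+o(1)$.

We next use Lindsey's lemma [17]. For any two sets of at least $N^{3/4}$ vectors, each value of the inner product occurs on a fraction $1/M\pm N^{-1/4}$ of their product.

Truncate $g$ and $g'$ at their smallest heavy values. The truncations are nonnegative combinations of indicators of such sets, and they agree with $g,g'$ off the lists. So the mean of their product is the same, up to a factor $1+o(1)$, on all sets $\{p\cdot p'=a\}$.

Let $\mathbf Q'$ be $\mathbf Q$ with the chosen puzzle drawn to have answer $u'$. Given $(\mathcal E',x)$, every transcript has $\mathbf Q'$-probability at least $1-o(1)$ times the $\mathbf Q$-probability of that transcript with neither vector heavy. Hence the laws of $(\mathcal E',\Pi)$ under $\mathbf P$, $\mathbf Q$ and $\mathbf Q'$ are within $O(c_1+1/\sigma_0)+o(1)$ of each other.

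*Step 5: symmetry.* Choose the constants so that this distance is at most $1/10$. Then the original exit is output with probability at least $2/3-1/10$ under both $\mathbf Q$ and $\mathbf Q'$.

The original and redrawn values are exchangeable, and exchanging them turns $\mathbf Q'$ into $\mathbf Q$. So under $\mathbf Q$, the decoy's exit is also output with probability at least $2/3-1/10$. The two exits coincide with probability $o(1)$, which is a contradiction. □

### F. Proof of Theorem 2

Let $y_i$ be the shares of Device $i$, with zero for the secrets of the other group. Put $F^{(i)}=\theta_iF_0+F_1(y_i)$, and let $F^{(i)}=0$ if $\theta_i=0$.

By (3) and Lemma 4(i), $F^{(i)}$ is $O(\sqrt{\theta_i})$-smooth. It is therefore $C_2w_i/\lambda$-smooth for a constant $C_2$. Define
$$f_i(x)=\frac E{w_i}F^{(i)}(x/\ell),\qquad \ell=\frac{2C_2\varepsilon}{\delta\lambda L},\qquad E=\frac{2\varepsilon\ell}\delta .$$
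Each $f_i$ is $L$-smooth. The condition $\|\nabla f\|\le\varepsilon$ becomes $\|\nabla\tilde F\|\le\delta/2$.

By Lemma 4(ii), Assumption 2 holds whenever $K\le K^*:=c_2\lambda T$, for a small constant $c_2$. This is true for all values of the secrets. In particular, the protocol also halts on the instances used in $\mathbf Q$ and $\mathbf Q'$.

If $K^*\ge D_0$, choose $J$ and $q_J$ with $K^*/2\le K\le K^*$. Lemmas 4(iii) and 5 give $b=\Omega(d\lambda T)$.

If $1\le K^*<D_0$, use a single module with $K_0=\lfloor K^*\rfloor$ in place of $F$. By Lemma 2, a correct protocol finds its label. The proof of Lemma 5 with level $0$ alone gives the same bound.

It remains to show $b=\Omega(d)$, which also covers $K^*<1$. Draw $\xi$ uniformly from $\lceil e^{d/8}\rceil$ unit vectors at mutual distance at least $1$. Share it among the whole support of $\theta$ with noise level $\sigma_0$, and let
$$w_if_i(x)=w_iL\|x\|^2/2-4\varepsilon\langle y_i,x\rangle .$$
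Both assumptions hold because $T\ge9$. A correct output has $\|L\hat x/(4\varepsilon)-\xi\|<1/2$, and so identifies $\xi$. Fano's inequality and the proof of Lemma 1 give $b\ge d/12-2-2d/\sigma_0^2=\Omega(d)$.

This proves (2). For equal weights, take $\theta_i=1/n$, so that $\lambda=1/\sqrt n$. □

## V. Optimal Uplink Time

We now return to the two transmission schemes of [1]. The next assumption excludes a device that is unlike all the others.

**Assumption 3.** *Every Device $i$ has a peer $i'\ne i$ with $w_{i'}\ge w_i/2$ and $r_i/2\le r_{i'}\le2r_i$.*

### A. Time Sharing

Devices transmit one at a time, Device $i$ at rate $r_i$. Let $t^*$ be the infimum, over correct protocols, of the worst-case expected time $\sum_i\mathbb Eb_i/r_i$. Put
$$\mathcal R=\sum_i\frac1{r_i},\qquad \mathcal V=\Big(\sum_i(w_i/r_i)^{2/3}\Big)^{3/2}.$$
Let $G$ be the smaller of $1+\ln(nr_{\max}/r_{\min})$ and the number of dyadic intervals that contain some $w_i\sqrt{r_i}$.

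**Theorem 3.** *Let $d\ge d_0$, and let Assumptions 1–3 hold. Then*
$$\Omega\big(d\mathcal R+dT\mathcal V/G^{3/2}\big)\le t^*\le O\big(d\mathcal R\log(ndT)+dT\mathcal V\big). \tag{10}$$
*FL-SSGT attains the upper bound with $l_i\propto(w_i^2r_i)^{1/3}$.*

*Proof.* Scale these $l_i$ so that $l_i\le d$ and $\sum_iw_i^2/p_i^2\ge1$. Then $\beta\sum_il_i/r_i=d\mathcal V$, and (1) gives the upper bound.

For the lower bound, order the devices so that $a_i=w_i\sqrt{r_i}$ is nonincreasing. Put $\mathcal R_j=\sum_{i\le j}1/r_i$. Take the first $j$ devices and a peer of the slowest among them. On this set choose $\theta_i\propto1/r_i$.

Then $\theta_i\le2/3$ and $\lambda\ge a_j\sqrt{\mathcal R_j}/3$. Theorem 2 gives $t^*=\Omega(d\mathcal R_j+dTa_j\mathcal R_j^{3/2})$ for every $j$.

Let $a^*=\max_ja_j\mathcal R_j^{3/2}$. We have
$$\mathcal V^{2/3}=\sum_j\frac{a_j^{2/3}}{r_j}\le(a^*)^{2/3}\sum_j\frac1{r_j\mathcal R_j}\le(a^*)^{2/3}\Big(1+\ln\frac{nr_{\max}}{r_{\min}}\Big).$$
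Alternatively, each dyadic class of the $a_j$ contributes at most $(2a^*)^{2/3}$ to $\mathcal V^{2/3}$. Hence $a^*=\Omega(\mathcal V/G^{3/2})$. □

Thus subspace dimensions should grow only as the cube root of the link rate. With the proportional rule $l_i\propto r_i$ used in the experiments of [1], bound (1) gives $n(\sum_iw_i^2/r_i^2)^{1/2}$ in place of $\mathcal V$. This is larger by a factor of order $n$ when the weights are equal and two slow devices dominate.

### B. Channel Sharing

Suppose the devices share a channel of capacity $C$. Any protocol needs time at least $\sum_ib_i/C$, and giving each sender the full channel attains this. So Theorem 3 applies with all $r_i=C$.

For equal weights, $n\ge2$ and $d\ge d_0$, Assumption 3 holds and $G=1$. Once $T\ge\sqrt n\log(ndT)$, we obtain
$$t^*=\Theta\Big(\frac{\sqrt n\,dL\Delta}{C\varepsilon^2}\Big).$$
In particular, this is the exact order as $\varepsilon\to0$ with $n$ and $d$ fixed.

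## VI. Conclusion

For equal weights and any fixed dimension $d\ge d_0$, the uplink cost of smooth nonconvex FL is $\Theta(\sqrt n\,dL\Delta/\varepsilon^2)$ bits at high accuracy. A subspace method attains it, and no amount of local computation or downlink feedback improves its order.

Our value of $d_0$ is very large, and we have not tried to reduce it. Three questions remain open here: the factor $G^{3/2}$ for widely spread weights and rates, the logarithm in the initialization cost, and the case of a device without a peer.
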